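# Tight Regret Bounds for Heterogeneous Multi-agent Multi-armed Bandits on Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cooperative $K$-armed bandits in which $M$ agents form $C$ equal clusters, mean rewards depend on the cluster, and the communication graph is redrawn in every round from a stochastic block model. Xu et al. (2025) proved a per-agent regret bound of order $(C/M)\log T$, conditionally on a good event and under lower thresholds on the edge probabilities. Later work obtained the coefficient $1/M$ on Erdős–Rényi graphs with edge probability $q$, with an additive network term of order $K\log T/q$. We determine the network term. Take known clusters, a fixed number of arms, any within-cluster edge probability $p\ge0$ and any cross-cluster edge probability $q>0$. For large $T$, the optimal worst-case regret over instances with gaps at least $\Delta$ has order

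$$\frac{\log T}{M\Delta}+1+\frac{\log(2D/d)}{\log(1+D)}+\frac CM\cdot\frac1d ,$$

where $D$ is the expected degree and $d$ the expected cross-cluster degree. The network term can stay bounded while the flooding time diverges. We also determine its dependence on $K$ up to a universal constant, apart from one narrow parameter window where a factor $\log\log K$ remains. The algorithm knows neither $p$ nor $q$. General probability matrices and unknown clusters cost at most an extra logarithmic factor in the network term.

## 1 Introduction

In a heterogeneous multi-agent multi-armed bandit (MA-MAB), the agents seek the arm with the largest mean reward averaged over all agents. No agent can identify this arm from its own rewards. The regret therefore has a statistical part, which pays for samples, and a network part, which pays for the time needed to hear from other agents.

Xu, Shan, Ghaffari, Wang, Liu and Hajiesmaili [1] introduced a version in which one cluster structure governs both the rewards and the random graph. Their most general theorem, the last of their Section 6, bounds the per-agent regret by

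$$O\Big(L+l+\frac CM\sum_{k:\Delta_k>0}\frac{\log T}{\Delta_k}+(K^2+MK)\sum_k\Delta_k\Big).$$

Here $L$ is a burn-in length that grows like $\log T$, and $l$ is a connectivity period. The bound is conditional on an event of probability $1-7\epsilon$ and requires the edge probabilities to exceed certain thresholds. They call $C/M$ the degree of heterogeneity.

Liu, Qiu, Yang and Xu [2] then showed that $1/M$ is the optimal order of the statistical coefficient on Erdős–Rényi graphs. Their network term is $O(K\log T/q)$ per agent, and their lower bound concerns only the statistical term. Since the statistical term vanishes as $M$ grows, the network term governs large systems. We therefore ask: *what is the optimal regret on a stochastic block model, as a function of the number of agents, the number of clusters and the edge probabilities?*

### 1.1 Main Contributions

First, we give an algorithm whose unconditional expected regret is the centralized term plus an explicit network term that does not depend on $T$ (Theorem 5). It works for all $p\ge0$ and $q>0$. Each agent treats the clusters it has heard from as a random sample of all clusters, and so acts well before flooding is complete.

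Second, we prove a matching lower bound (Theorem 6 and Corollary 7). It holds even with unlimited messages and advance knowledge of all graphs. For fixed $K$, the optimal network term has order

$$\tau=1+\frac{\log(2D/d)}{\log(1+D)}+\frac{C}{Md}.\tag{1}$$

Thus the degree of heterogeneity does enter the optimal regret linearly, but it multiplies $1/d$ rather than $\log T$.

Third, we treat unknown clusters without cluster recovery or a signal-to-noise condition (Theorem 8).

**Table 1.** Per-agent regret, up to constants, for $T\ge K$.

| Result | Model | Coefficient of $\sum_k\log T/\Delta_k$ | Network term |
|---|---|---|---|
| [1] | block model above thresholds | $C/M$ | $L+l+(K^2+MK)\sum_k\Delta_k$ |
| [2] | Erdős–Rényi | $1/M$ | $K\log T/q$ |
| Thm. 5(a) | symmetric, known clusters | $1/M$ | $\Phi(w_+)\lesssim\tau\log K$ |
| Thm. 5(b) | any matrix, known clusters | $1/M$ | $\tau\log(C+K)$ |
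| Thm. 8 | any matrix, unknown clusters | $1/M$ | $\tau\log M$ |
| Thm. 6 (lower bound, large $T$) | symmetric, known clusters | $1/M$ | $\Phi(w_-)\gtrsim\tau$ |

**Paper Organization.** Section 2 discusses related work and Section 3 states the model. Section 4 describes how information spreads. Sections 5 and 6 treat known and unknown clusters, and Section 7 concludes. Full proofs are in Appendices A and B.

## 2 Related Work

**Homogeneous Cooperative MA-MAB.** Martínez-Rubio et al. [3] obtain centralized regret plus a spectral term. Barnea et al. [4] obtain individual regret independent of the diameter. In that setting nearby samples are as useful as distant ones, which is false under heterogeneity.

**Heterogeneous Cooperative MA-MAB.** The global-average objective is studied on fixed graphs in [5, 6] and on random graphs in [1, 2, 7]. The closest bounds to ours are those of [1, 2], and the coefficient $1/M$ is not our contribution. Peng [8] floods source-labelled records in a non-stationary model and obtains bounds in terms of an assumed flooding time. Qiu et al. [9] separate communication cost from bandit cost for adversarial losses.

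Our learning period is phased elimination [10] in the federated form of Shi and Shen [11], with importance-weighted estimates as in [12]. Shi and Shen also estimate a global mean from clients sampled by a server. In our burn-in period the random graph supplies the sample, at a rate unknown to the agents.

**Spreading on Random Graphs.** The flooding time of evolving Erdős–Rényi graphs is well understood [13], and Lemma 2 is a convenient form of such estimates. Treating a cluster as one individual of a branching process is the standard approach to household epidemics [14, 15]. We use that idea to obtain bounds that are uniform in all parameters.

## 3 Problem Formulation

There are $K\ge2$ arms and $M$ agents, split into $C\ge2$ clusters of size $s=M/C$. Agent $i$ belongs to cluster $c_i$.

**Definition 1 (Stochastic Block Models).** The graphs $G_1,G_2,\dots$ are independent. Each contains the undirected edge $\{i,j\}$ independently with probability $p(c_i,c_j)$. For $p\in[0,1]$ and $q\in(0,1]$, this is a *$(p,q)$-model* if $p(c,c)\ge p$ and $p(c,c')\ge q$ for all $c\ne c'$. It is *symmetric* if all these inequalities are equalities.

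In round $t$, agent $i$ pulls an arm $a_i^t$, observes its reward, and sends a message to its neighbours in $G_t$. What it receives can be forwarded from round $t+1$. The agents have identifiers and know $M,K,T$, but not the edge probabilities. Clusters are *known* if each agent also knows $C$ and its own label.

Rewards are independent of each other and of the graphs. In cluster $c$, arm $k$ has mean $\mu_k^c\in[0,1]$ and $1$-sub-Gaussian noise. Different clusters may share a mean. Put

$$\mu_k=\frac1M\sum_i\mu_k^{c_i},\qquad \Delta_k=\max_{k'}\mu_{k'}-\mu_k,\qquad R_T=\frac1M\sum_{i=1}^M\sum_{t=1}^T\Delta_{a_i^t}.$$

For $\sigma^2$-sub-Gaussian noise with $\sigma>1$, dividing the rewards by $\sigma$ gives our upper bounds with the statistical term multiplied by $\sigma^2$ and the network term by $\sigma$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide universal constants only.

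**Definition 2 (Network Cost).** Let

$$d=(M-s)q,\quad D=d+(s-1)p,\quad \lambda=\log(1+D),\quad u=1+\frac{\log s}{\lambda},\quad \alpha=\frac{\log(1+usd)}{u}.$$

For $w\ge2$, let

$$\Phi(w)=1+\frac{\log(D/d)}{\lambda}+\frac{\log w}{\alpha}.$$

With $\ell=\log(2K)$, let

$$w_-=2+Kd+\min\{C,\ell\},\qquad w_+=2+Kd\,\ell+\min\{C,\ell\}.$$

Informally, $\lambda$ is the initial growth rate of the set of informed agents, $u$ is the time this set needs to reach the size of a cluster, and $\alpha$ is the growth rate of the set of informed clusters.

**Lemma 1.**

1. $\log(1+d)\le\alpha\le\min\{2\lambda,sd\}$ and $\lambda\le D$.
2. $\Phi(2)\asymp\tau$, $\ \Phi(w)\lesssim\tau\log w$, and $\Phi(w_+)\lesssim\tau\log K$.
3. Always $\Phi(w_+)\le(1+\log\ell)\,\Phi(w_-)$. Moreover, $\Phi(w_+)\le2\Phi(w_-)$ unless
$$C<\ell\quad\text{and}\quad 1/\ell<Kd<\ell.\tag{2}$$

## 4 Warm-up: Information Spreading

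Fix an agent $i$. Let $I_0=\{i\}$, and let $I_t$ consist of $I_{t-1}$ and its neighbours in $G_t$. We call the members of $I_t$ *informed*.

Let $B_i[t',t]$ be the set of agents whose round-$t'$ message can reach $i$ by the end of round $t$. It includes $i$, and $B_i[t+1,t]=\{i\}$. Reading the graphs in reverse order shows that

$$B_i[t',t]\ \text{ has the same law as }\ I_{t-t'+1}.\tag{3}$$

An *exchange* is a run of rounds in which every agent reaches every other agent. Let $\xi$ be the first $t$ such that rounds $1,\dots,t$ form an exchange.

We begin with a single population.

**Lemma 2.** Among $n$ items, a growing set is marked. Let $X_t$ be its size, with $X_0\ge1$. Suppose that, given the past, the unmarked items become marked in the next step independently, each with probability at least $\rho X_t/(1+\rho X_t)$. Then for $1\le r\le n$,

$$P(X_t<r)\le r^2(1+n\rho/2)^{-t}.$$

In particular, the expected time to mark $r$ items is $O(1+\log r/\log(1+n\rho))$.

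The hypothesis holds whenever the marking probabilities are at least $1-e^{-\rho X_t}$.

**Definition 3 (Rich Sets).** Let $r_0=\min\{s,D/d\}\ge1$ and $y^*=M/r_0\ge C$. For $2\le y\le y^*$, a set of agents is *$y$-rich* if it contains $r$ agents from each of $m$ clusters, for some integers with

$$m\ge\min\{C,y\},\qquad mr\ge yr_0/2.$$

**Lemma 3.** In a $(p,q)$-model, for $2\le y\le y^*$, the expected first time at which $I_t$ is $y$-rich is $O(\Phi(y))$. Moreover,

$$E\xi\lesssim u+\frac{\log C}{\alpha}\le3\Phi(y^*).$$

The next lemma limits the speed of spreading.

**Lemma 4.** In a symmetric model, $V(t)=\sum_{j=0}^{t-1}E|I_j|$ satisfies

$$dV(t)\le\min\Big\{e^{2\alpha t}-1,\ \frac dD\big(e^{\lambda t}-1\big)\Big\}.$$

## 5 Heterogeneous – Multiple Known Clusters

### 5.1 Algorithm

The algorithm, Poll-and-Eliminate, has a burn-in period and a learning period. Agents may change period at different times.

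**Algorithm 1: burn-in period of agent $i$.**

*Arm selection.* Let $S_i$ be the first $t$ for which $B_i[1,t]$ contains an agent of another cluster. In rounds $1,\dots,S_i$, pull independent uniformly random arms. We call the resulting arm–reward pairs *poll samples*. In each later round, pull the provisional arm computed at the end of the previous round.

*Transmission.* An agent's *record* consists of its identifier, its label, its number of poll samples, and its total poll reward on each arm. The record of agent $j$ is flagged as final at the end of round $S_j$. In every round, forward the latest version of every record held. The records received reveal $S_i$ to agent $i$.

*Information update.* Let $N_c$ be the number of poll samples from cluster $c$ in the records held. For each integer $1\le n\le\max_cN_c$, put $J(n)=\{c:N_c\ge n\}$ and

$$\varepsilon(n)=\sqrt{\frac{K\ell}{n|J(n)|}}+\min\Big\{1-\frac{|J(n)|}{C},\ \sqrt{\frac{\ell}{|J(n)|}}\Big\}.\tag{4}$$

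Take the smallest minimizer $n$ and put $J=J(n)$. The *certificate* is $\min\{1,\varepsilon(n)\}$. The *provisional arm* is the smallest maximizer of

$$\hat\mu_k=\frac1{|J|}\sum_{c\in J}\frac K{N_c}\sum_{\substack{\text{poll samples }(A,X)\\ \text{held from cluster }c}}\mathbf 1\{A=k\}X.$$

*Termination.* On holding all $M$ final records, perform the update once more, with the minimum in (4) replaced by its first entry. Call the resulting arm and certificate $k^\circ$ and $\varepsilon^\circ$. They are the same for all agents. Start the learning period.

**Algorithm 2: learning period.** Put $\mathcal A_1=\{1,\dots,K\}$, $\delta_h=2^{-h}$ and $\Lambda=\log(2KT^2)$. Phase $h=1,2,\dots$ has three steps.

1. *Sample.* For $n_h=\lceil12|\mathcal A_h|\Lambda/(M\delta_h^2)\rceil$ rounds, pull independent uniform arms from $\mathcal A_h$. Issue a *report* containing the total reward of each arm in these rounds.
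2. *Wait.* Until all $M$ reports of phase $h$ are held, pull $k^\circ$ if $\varepsilon^\circ\le\delta_h$. Otherwise pull the smallest arm of $\mathcal A_h$.
3. *Eliminate.* Let $\tilde\mu_k$ be $|\mathcal A_h|/(Mn_h)$ times the total reported reward of arm $k$. Put
$$\mathcal A_{h+1}=\{k\in\mathcal A_h:\tilde\mu_k\ge\max_{k'\in\mathcal A_h}\tilde\mu_{k'}-2\delta_h\}.$$

Records and reports are forwarded in every round. An agent holding all reports of phase $h$ may discard earlier reports, since every agent has already used them. A message therefore contains $O(MK)$ numbers, compared with $O(K)$ for the gossip algorithm of [2].

### 5.2 Regret Analyses

Write

$$\mathcal R=\sum_{k:\Delta_k>0}\frac{\log(KT)}{M\Delta_k}.$$

**Theorem 5.** For all $p\in[0,1]$, $q\in(0,1]$ and $T\ge1$, Poll-and-Eliminate satisfies:

(a) $E[R_T]\lesssim\mathcal R+\Phi(w_+)$ in the symmetric $(p,q)$-model;

(b) $E[R_T]\lesssim\mathcal R+\Phi(C+K)$ in every $(p,q)$-model.

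The same bounds hold for the expected regret of each individual agent.

*Proof Sketch.* The full proof is in Appendix B.1. The number of poll samples that an agent holds from each cluster depends only on the graphs. In the symmetric model, the other clusters in $J$ therefore form a uniform sample, and (4) bounds the expected error. By Lemma 3, error $2^{-j}$ becomes available after $O(j\Phi)$ rounds in expectation, so the errors sum to $O(\Phi)$. The poll samples support only a limited accuracy, say $2^{-j^*}$. In that case an exchange takes only $O((j^*+1)\Phi)$ rounds, so waiting for exchanges also costs $O(\Phi)$. ∎

Let $\mathcal I_\Delta$ be the class of instances with a unique optimal arm and all other gaps at least $\Delta$.

**Theorem 6.** Fix a symmetric model, $T\ge1$ and $0<\Delta\le1/4$. For every algorithm there is a unit-variance Gaussian instance in $\mathcal I_\Delta$ on which

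$$E[R_T]\gtrsim\frac{K}{M\Delta}\log\Big(1+\frac{MT\Delta^2}{4K}\Big)+\min\{T,\Phi(w_-)\}.$$

This holds even if the agents share randomness, send unlimited messages, and know all labels and graphs in advance.

*Proof Sketch.* The full proof is in Appendix B.2. An agent errs with constant probability if it can have seen only about $K$ rewards. It also errs with constant probability if it can have seen only a small multiple of $\min\{C,\log K\}$ other clusters. Lemma 4 shows that one of these obstacles persists for order $\Phi(w_-)$ rounds. ∎

**Corollary 7.** Fix a symmetric model with known clusters, $0<\Delta\le1/4$ and $T\ge(4K/\Delta^2)^2$. Outside the window (2),

$$\inf_{\text{algorithms}}\ \sup_{\mathcal I_\Delta}E[R_T]\asymp\frac{K\log T}{M\Delta}+\min\{T,\Phi(w_-)\}.$$

Inside the window, the upper bound on the second term is larger by a factor of at most $1+\log\log(2K)$. For fixed $K$ and all $M,C,p,q$, the second term has order $\min\{T,\tau\}$.

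*Proof.* Combine Theorems 5 and 6, Lemma 1 and $R_T\le T$. The condition on $T$ gives $MT\Delta^2/(4K)\ge\sqrt T$ and $K\le T$. ∎

**Discussion on the total regret.** The coefficient of $\log T$ in the total regret $MR_T$ is smaller than that of [1] by a factor $C$. In Corollary 7, the network term is the dominant term until $\log T$ reaches order $M\Delta\Phi(w_-)/K$.

**Discussion on the assumption.** Part (b) of Theorem 5 covers every probability matrix allowed by the theorem of [1], and needs no threshold. For fixed $C$ and $K$ it is optimal in the worst case over $(p,q)$-models, since the symmetric model is one of them.

**Comparison with Erdős–Rényi bounds.** An Erdős–Rényi graph is the symmetric model with singleton clusters, so no label information is needed. There $\tau\asymp1+1/(Mq)$. The term $K\log T/q$ of [2] is thus replaced by $O((1+1/(Mq))\log K)$. This also covers the single-cluster case of [1].

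**Comparison with the flooding time.** Fix $K,D,d$ and let $M$ grow. Since $E|I_t|\le(1+D)^t$ in the symmetric model, flooding needs order $\log M$ rounds, while $\Phi(w_+)$ stays bounded. An analysis that charges constant regret per round until flooding completes cannot reach the optimal order.

## 6 Heterogeneous – Multiple Unknown Clusters

### 6.1 Algorithm

Skip the burn-in period and run Algorithm 2 from round 1, with $\varepsilon^\circ=1$ and $k^\circ=1$. This uses neither the labels nor $C$.

### 6.2 Analyses

**Theorem 8.** This algorithm satisfies $E[R_T]\lesssim\mathcal R+E\xi$ on every stochastic block model with $E\xi<\infty$, including those with unequal clusters. In a $(p,q)$-model with equal clusters,

$$E[R_T]\lesssim\mathcal R+u+\frac{\log C}{\alpha}\lesssim\mathcal R+\tau\log M.$$

*Proof.* The first bound is Lemma 12 below, whose proof does not use the clusters. The second follows from Lemmas 3 and 1, since $y^*\le M$. ∎

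## 7 Conclusion and Future Work

For symmetric block models with known clusters, we have determined the optimal regret up to a universal constant outside the window (2). For fixed $K$, the characterization covers all $M,C,p,q$.

Three gaps in the network term remain. They are a factor of order $\log\log K$ inside (2), at most $\log(C+K)$ for the worst case over general matrices, and at most $\log M$ for unknown clusters. We also do not know whether messages of $O(K)$ numbers suffice.

## References

[1] M. Xu, L. Shan, F. Ghaffari, X. Wang, X. Liu, M. Hajiesmaili. Heterogeneous multi-agent multi-armed bandits on stochastic block models. arXiv:2502.08003, 2025.

[2] J. Liu, H. Qiu, L. Yang, M. Xu. Distributed multi-agent bandits over Erdős–Rényi random networks. arXiv:2510.22811, 2025.

[3] D. Martínez-Rubio, V. Kanade, P. Rebeschini. Decentralized cooperative stochastic bandits. NeurIPS, 2019.

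[4] I. Barnea, T. Lancewicki, Y. Mansour. Individual regret in cooperative stochastic multi-armed bandits. NeurIPS, 2025.

[5] Z. Zhu, J. Zhu, J. Liu, Y. Liu. Federated bandit: a gossiping approach. SIGMETRICS, 2021.

[6] H. Zhang, X. Wang, H.-X. Chen, H. Qiu, L. Yang, Y. Gao. Near-optimal regret bounds for federated multi-armed bandits with fully distributed communication. UAI, 2025.

[7] M. Xu, D. Klabjan. Decentralized randomly distributed multi-agent multi-armed bandit with heterogeneous rewards. NeurIPS, 2023.

[8] Z. Peng. Adapting to decision-relevant non-stationarity in decentralized heterogeneous bandits. arXiv:2609.16824, 2026.

[9] H. Qiu, M. Zhang, N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: a black-box approach. arXiv:2602.06404, 2026.

[10] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.

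[11] C. Shi, C. Shen. Federated multi-armed bandits. AAAI, 2021.

[12] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[13] A. Clementi, A. Monti, F. Pasquale, R. Silvestri. Information spreading in stationary Markovian evolving graphs. arXiv:1103.0741, 2011.

[14] F. Ball, D. Mollison, G. Scalia-Tomba. Epidemics with two levels of mixing. Ann. Appl. Probab., 1997.

[15] L. Pellis, N. Ferguson, C. Fraser. Epidemic growth rate and household reproduction number in communities of households, schools and workplaces. J. Math. Biol., 2011.

[16] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[17] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

## A Proof of Lemmas on Stochastic Block Models

### Proof of Lemma 1

*Part 1.* Note that $(1+D)^{u-1}=s$. The mean value theorem gives $(1+d)^u-1\le ud(1+d)^{u-1}\le usd$, so $\log(1+d)\le\alpha$. Bernoulli's inequality gives $1+usd\le s(1+D)^u\le e^{2\lambda u}$, so $\alpha\le2\lambda$. The rest follows from $\log(1+x)\le x$.

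*Part 2.* Since $C/(Md)=1/(sd)$, part 1 gives $\tau\lesssim\Phi(2)$. For the converse it suffices to show $1/\alpha\lesssim\tau$.

If $s\le(2D/d)^2$, then $1/\log(1+x)\le1+1/x$ gives $1/\alpha\le u+1/(sd)\lesssim\tau$. Otherwise $s>4$, so $uD\ge D+\log s\ge1+D$. Hence $usd\ge\sqrt s\,uD\ge e^{\lambda u/2}$, and $1/\alpha\le2/\lambda\lesssim\tau$.

It follows that $\Phi(w)\lesssim\tau\log w$. The last claim follows from $\log w_+\lesssim\log K+\log(1+d)$ and $\log(1+d)\le\alpha$.

*Part 3.* We have $w_+\le\ell w_-$ and $\log w_-\ge1$, which gives the first claim. If $C\ge\ell$ or $Kd\ge\ell$, then $\ell\le w_-$. If $Kd\le1/\ell$, then $w_+\le w_-+1$. In each case $w_+\le w_-^2$. ∎

### Proof of Lemma 2

Let $f(x)=(n-x)/x$. Condition on the past, with $X_t=k<n$. Since $f$ is decreasing, we may assume for one step that every marking probability equals $\pi=\rho k/(1+\rho k)$. Summing over the items that could stay unmarked gives

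$$Ef(X_{t+1})=f(k)(1-\pi)\,E\frac{k}{k+Y},\qquad Y\sim\mathrm{Bin}(n-k-1,\pi).$$

Put $g=EY/k$. Using $z^{1/k}\le1-(1-z)/k$ and $\tanh(g/2)\le g/2$,

$$E\frac k{k+Y}=\int_0^1Ez^{Y/k}\,dz\le\int_0^1e^{-kg(1-z^{1/k})}dz\le\int_0^1e^{-g(1-z)}dz\le\frac1{1+g/2}.$$

Moreover,

$$\frac{1+g/2}{1-\pi}=1+\rho k+\frac{(n-k-1)\rho}2\ge1+\frac{n\rho}2.$$

Hence $Ef(X_t)\le n(1+n\rho/2)^{-t}$. If $X_t<r$, then $f(X_t)\ge(n-r+1)/r\ge n/r^2$. Markov's inequality gives the tail bound. Summing its minimum with $1$ over $t$ gives the expectation bound, the case $r=1$ being trivial. ∎

### Proof of Lemma 3

Adding edges only helps, so we may assume the model is symmetric. For any $y\ge2$, put

$$m=\min\{C,\lceil y\rceil\},\qquad r=\min\{s,\lceil yD/d\rceil\}.$$

Let $H(m,r)$ be the first time that $I_t$ contains $r$ agents from each of $m$ clusters.

When $y\le y^*$, this pair $(m,r)$ witnesses $y$-richness. Indeed, if $y\le C$, then $m\ge y$ and $r\ge r_0$. If $y>C$, then $m=C$, and either $r\ge yr_0$ or $mr=M\ge yr_0$. The choice $y=M$ gives $H(C,s)$, the time to inform everyone.

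**Case A: $(s-1)p\ge d$.** Here $r\ge2$ and $sp\ge D/2$. Put $v=1+\log r/\lambda$ and $b=vrd$. By Lemma 2, the source cluster has $r$ informed agents after $O(v)$ rounds in expectation. Mark that cluster.

Divide the subsequent time into epochs of $\lceil v\rceil+\lceil20v\rceil$ rounds. At the start of an epoch, designate $r$ informed agents in each of the $k$ marked clusters. Mark another cluster at the end of the epoch if both of the following occur.

- In the first $\lceil v\rceil$ rounds, an edge joins it to a designated agent.
- In the remaining rounds, its lowest-numbered endpoint of such an edge reaches $r$ agents using only edges inside the cluster.

These events use disjoint sets of edges for different clusters, so they are independent across clusters. The first step succeeds with probability at least $1-e^{-krsvq}\ge1-e^{-kb/C}$.

Since $1+sp/2\ge e^{\lambda/4}$ and $e^{\lambda v}\ge r\ge2$, Lemma 2 bounds the conditional failure probability of the second step by

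$$r^2e^{-5\lambda v}\le e^{-3\lambda v}\le\frac1{2+b}.$$

The last inequality uses $2+b\le2r(1+D)^v\le2e^{2\lambda v}$. The marking probability $\pi$ therefore satisfies

$$\frac1\pi\le\Big(1+\frac1{1+b}\Big)\Big(1+\frac C{kb}\Big)\le1+\frac{3C}{kb}.$$

Apply Lemma 2 to the epochs, with $n=C$ and $\rho=b/(3C)$. This gives

$$EH(m,r)\lesssim v\Big(1+\frac{\log m}{\log(1+b)}\Big).$$

If $r=s$, then $v=u$ and the right side is $u+\log m/\alpha$. If $r<s$, then $b\ge yvD\ge y\log2$ and the right side is $O(v)$. In both cases $v\le1+\log(2yD/d)/\lambda\lesssim\Phi(y)$. Thus $EH(m,r)\lesssim\Phi(y)$ and $EH(C,s)\lesssim u+\log C/\alpha$.

**Case B: $(s-1)p<d$.** Here $D<2d$, $r_0<2$ and $\log(1+d)\ge\lambda/2$.

Suppose first that $y<C$. Then $(m,1)$ already witnesses richness. Mark a cluster when it has an informed agent. Lemma 2 with $n=C$ and $\rho=sq$ gives $EH(m,1)\lesssim1+\log m/\lambda\lesssim\Phi(y)$.

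Now suppose $y\ge C$. List the agents, starting with the source, so that consecutive agents lie in different clusters. Group them into $\lfloor M/2\rfloor$ consecutive pairs, and mark a pair when it contains an informed agent. Every informed agent has a possible cross-cluster edge to every unmarked pair. By Lemma 2 with $\rho=q$, at least $\lfloor rC/2\rfloor\ge rC/3$ agents are informed after $O(1+\log(rC)/\lambda)$ rounds in expectation.

At that time every cluster, with at most one exception, has at least $rC/6$ informed agents outside it. Split each cluster into $r$ cells of size at least $s/(2r)$. In each round, a given cell of a non-exceptional cluster is contacted by an informed agent with probability at least

$$1-\exp\Big(-q\cdot\frac{rC}6\cdot\frac s{2r}\Big)\ge1-e^{-d/12}.$$

By a union bound, all these cells are reached in expected time $O(1+\log(rC)/d)$. The exceptional cluster then has at least $(C-1)r\ge rC/2$ informed agents outside it, and the same argument applies to it.

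Hence $EH(C,r)\lesssim1+\log(rC)/\lambda$. This is $O(\Phi(y))$ because $C\le y$ and $r\le\lceil2y\rceil$. For $r=s$ it is $O(u+\log C/\alpha)$.

**Exchanges.** By (3), the first $t$ for which $B_i[1,t]$ contains all agents has the law of $H(C,s)$. A subsequent flood from $i$ completes an exchange, so $E\xi\le2EH(C,s)$. Finally, $C\le y^*$, $s\le y^*D/d$ and $\alpha\le2\lambda$ give $u+\log C/\alpha\le3\Phi(y^*)$. ∎

### Proof of Lemma 4

Put $x_t=E|I_t|$. Since $x_t\le(1+D)^t$, the second bound is immediate.

Let $g_t\le\min\{s,e^{\lambda t}\}$ be the expected number of agents reached in $t$ rounds using only within-cluster edges. We first claim that

$$d\sum_{j<t}g_j\le e^{\alpha t}-1.\tag{5}$$

For $t\ge u$, Bernoulli's inequality gives $1+sdt\le(1+sdu)^{t/u}=e^{\alpha t}$, which proves (5).

For $t\le u$, the left side of (5) is at most $e^{\varphi(t)}-1$, where $\varphi(t)=\log(1-d/D+(d/D)e^{\lambda t})$. This function is convex and $\varphi(0)=0$. Since $s-1\le s\log s$ and $\lambda\le D$,

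$$e^{\varphi(u)}=1+d\Big(s+\frac{s-1}D\Big)\le1+sdu.$$

Thus $\varphi(t)\le\alpha t$ on $[0,u]$, and (5) follows.

Decomposing a path from the source at its last cross-cluster edge gives

$$x_t\le g_t+\sum_{j=1}^td\,x_{j-1}\,g_{t-j}.$$

Summing over time, $Z(t)=1+dV(t)$ satisfies $Z(0)=1$ and

$$Z(t)\le1+\sum_{j=1}^td\,g_{j-1}Z(t-j).$$

Suppose $Z(j)\le e^{2\alpha j}$ for all $j<t$. Summation by parts with (5), against the decreasing weights $e^{2\alpha(t-j)}$, gives

$$Z(t)\le1+\sum_{j=1}^t\big(e^{\alpha j}-e^{\alpha(j-1)}\big)e^{2\alpha(t-j)}=1+e^{-\alpha}\big(e^{2\alpha t}-e^{\alpha t}\big)\le e^{2\alpha t}.$$

The first bound follows by induction. ∎

## B Proof of Theorems

### B.1 Proof of Theorem 5

For the analysis, let the algorithm run beyond round $T$. Fix an agent $i$. Let $\hat k_t$ and $\varepsilon_t$ be the provisional arm and certificate computed from its records at the end of round $t$, whether or not they are used.

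Let $\mathcal G$ be the $\sigma$-field generated by all the graphs. The times $S_j$, the agents and rounds of the poll samples held, and the certificates are all $\mathcal G$-measurable. Given $\mathcal G$, the poll samples are therefore independent and their arms are uniform.

We prove both parts together, with the following notation.

- In part (a), $w=w_+$ and $\tilde\varepsilon_t=\varepsilon_t$.
- In part (b), $w=C+K$ and $\tilde\varepsilon_t=\min\{1,\sqrt C\,\varepsilon_t\}$.

**Concentration inequality**

**Lemma 9.** Let $(A_j,X_j)$ be independent pairs. Here $A_j$ is uniform on a fixed set of $a\le K$ arms, and given $A_j=k$, the reward $X_j$ has mean $\nu_{jk}\in[0,1]$ and $1$-sub-Gaussian noise. Let the weights $\omega_j\in[0,1/N]$ sum to $1$. For $k$ in the set, put

$$Z_k=\sum_j\omega_j\big(a\mathbf 1\{A_j=k\}X_j-\nu_{jk}\big).$$

Then $P(|Z_k|>\delta)\le2e^{-N\delta^2/(12a)}$ for $0<\delta\le1$. If $N\ge a\ell$, then $E\max_k|Z_k|\le\frac72\sqrt{a\ell/N}$.

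*Proof.* We use $e^x\le1+x+x^2$ for $|x|\le1$. For $|\theta|\le1/2$,

$$Ee^{\theta\mathbf 1\{A_j=k\}X_j}\le1+\frac{e^{\theta\nu_{jk}+\theta^2/2}-1}{a}\le\exp\frac{\theta\nu_{jk}+3\theta^2}{a}.$$

Hence $Ee^{\eta Z_k}\le e^{3a\eta^2/N}$ for $|\eta|\le N/(2a)$. The tail bound follows with $\eta=\pm N\delta/(6a)$. Jensen's inequality gives $E\max_k|Z_k|\le\ell/\eta+3a\eta/N$, and we take $\eta=\frac12\sqrt{N\ell/a}$. ∎

**Validity of the certificates**

**Lemma 10.** $E[\Delta_{k^\circ}\mid\mathcal G]\le7\varepsilon^\circ$ and $E\Delta_{\hat k_t}\le7E\tilde\varepsilon_t$.

*Proof.* Consider an update with threshold $n$, cluster set $J$ of size $m$, and resulting arm $\hat k$. Put

$$\beta=\max_k\Big|\frac1m\sum_{c\in J}\mu_k^c-\mu_k\Big|\le1-\frac mC.$$

We have $\Delta_{\hat k}\le2\max_k|\hat\mu_k-\mu_k|$. Lemma 9 with $N=nm$ gives

$$E[\Delta_{\hat k}\mid\mathcal G]\le\min\Big\{1,\ 7\sqrt{\frac{K\ell}{nm}}+2\beta\Big\}.\tag{6}$$

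When $nm<K\ell$, this bound is trivial. It proves the claim about $k^\circ$. It also proves the claim about $\hat k_t$ in part (b), because $1-m/C$ is at most $\sqrt C$ times the minimum in (4).

In part (a), permuting the clusters other than $c_i$ preserves the law of the graphs. Condition on $N_{c_i}$ and on the multiset of the other counts $N_c$. This fixes $n$, $m$ and $\varepsilon_t$, and makes $J\setminus\{c_i\}$ a uniform subset of a given size.

Let $\bar\mu_k$ be the average of $\mu_k^c$ over $c\ne c_i$. Then

$$\frac1m\sum_{c\in J}\mu_k^c-\mu_k=\frac1m\sum_{c\in J\setminus\{c_i\}}(\mu_k^c-\bar\mu_k)+\Big(\frac{\mathbf 1\{c_i\in J\}}m-\frac1C\Big)(\mu_k^{c_i}-\bar\mu_k).$$

The last term has absolute value at most $1/m$. A centred sum of at most $m$ draws without replacement from numbers in $[0,1]$ has moment generating function at most $e^{m\theta^2/8}$, by Hoeffding's lemma and [16, Theorem 4]. The conditional mean of $\beta$ is therefore at most

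$$\sqrt{\ell/(2m)}+1/m\le2\sqrt{\ell/m}.$$

It is also at most $1-m/C$. Taking conditional expectations in (6) finishes the proof. ∎

**Size of the certificates**

Let $L_0=\lceil1/(r_0d)\rceil$. Since $r_0d=\min\{sd,D\}\ge\alpha/2$, we have $L_0\lesssim\Phi(2)$.

**Lemma 11.** Let $x\ge2$ and $y=(xw)^4\le y^*$. For $t\ge L_0$, on the event that $B_i[L_0+1,t]$ is $y$-rich,

$$E[\tilde\varepsilon_t\mid G_{L_0+1},\dots,G_t]\lesssim1/x.$$

Moreover, $E\varepsilon^\circ\lesssim1/x$.

*Proof.* Condition on the stated graphs and fix witnesses: $r$ agents in each of $m$ clusters. At time $t$, agent $i$ holds every poll sample that these agents took in rounds $1,\dots,L_0$.

*Part (b).* Since $y\ge C$, we have $m=C$. Every agent polls in round 1, so $J(r)$ contains all clusters. As $Cr\ge y/2$ and $\ell\le K$,

$$\tilde\varepsilon_t\le\sqrt C\sqrt{\frac{K\ell}{Cr}}\le\sqrt{\frac{2CK\ell}{y}}\lesssim\frac1x.$$

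*Part (a).* Put $z=xw$ and $L=\lceil1/(zr_0d)\rceil\le L_0$. The event $\{S_j<L\}$ depends only on the first $L-1$ graphs, so it is independent of the conditioning. During those rounds it requires both an edge at $j$ and an edge leaving the cluster of $j$. Hence

$$P(S_j<L)\le(L-1)\min\{D,sd\}\le1/z.$$

Call a witness cluster *bad* if more than half of its $r$ witnesses have $S_j<L$. Let $f$ be the fraction of bad clusters among the $m$. Markov's inequality gives $Ef\le2/z$ and $P(f>1/2)\le4/z$.

Suppose $f\le1/2$ and take $n=\lceil Lr/2\rceil$. Every witness cluster that is not bad lies in $J(n)$. Thus

$$|J(n)|\ge(1-f)m\ge\frac m2,\qquad n|J(n)|\ge\frac{Lrm}4\ge\frac{z^3}{8d}.$$

Since $K\ell d\le w\le z$, the first term of (4) is at most $\sqrt8/z$.

If $m=C$, the second term is at most $f$. If $m<C$, then $C>m\ge y\ge w$, so the definition of $w_+$ forces $\ell\le w$. The second term is then at most $\sqrt{2\ell/y}\le\sqrt2/z$. Taking expectations proves the claim.

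For $\varepsilon^\circ$, repeat either argument with all agents as witnesses, so that $(m,r)=(C,s)$. When $m=C$, we used only the first entry of the minimum in (4). ∎

**Regret of the learning period**

**Lemma 12.** Let $(k^\circ,\varepsilon^\circ)$ come from Algorithm 1 or from Section 6.1. The expected regret of an agent in its learning period, up to round $T$, is

$$O\big(\mathcal R+1+E\xi\cdot E\sqrt{\varepsilon^\circ}\big).$$

*Proof.* Generate the random choices and rewards of each sampling step in advance, independently across phases and independently of the graphs. All agents compute the same sets $\mathcal A_h$, and $\mathcal A_h$ depends only on earlier phases.

Let $\mathcal E_h$ be the event that $\mathcal A_h$ contains an optimal arm and no arm with gap above $8\delta_h$. The event $\mathcal E_1$ always holds. By Lemma 9 with $N=Mn_h$, all estimates of phase $h$ are within $\delta_h$ of the global means, except with probability $2Ke^{-\Lambda}=T^{-2}$. When they are, $\mathcal E_h$ implies $\mathcal E_{h+1}$. At most $T$ phases begin by round $T$, so failures contribute at most $1$ to the expected regret.

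On $\mathcal E_h$, the conditional expected regret of the sampling step is at most

$$8\delta_h+\frac{12\Lambda}{M\delta_h^2}\sum_k\Delta_k\mathbf 1\{\Delta_k\le8\delta_h\}.$$

The sum of these terms over $h$ is $O(1+\mathcal R)$.

For the waiting step, consider the stopping time at which the agent becomes ready to start phase $h$. All records or reports needed to start that phase exist by then. After one exchange, every agent is ready to start it. After $n_h$ further rounds, all its reports exist. After a second exchange, the agent holds them all. The graphs are i.i.d., so the conditional expected waiting time, given the history at the stopping time, is at most $2E\xi$.

That history determines both $\mathcal E_h$ and the waiting arm. Also, $\varepsilon^\circ$ is $\mathcal G$-measurable and $E[\Delta_{k^\circ}\mid\mathcal G]\le7\varepsilon^\circ$. This is Lemma 10, or is trivial when $\varepsilon^\circ=1$. The expected waiting regret on $\mathcal E_h$ is therefore at most

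$$2E\xi\cdot E\big[\Delta_{k^\circ}\mathbf 1\{\varepsilon^\circ\le\delta_h\}+8\delta_h\mathbf 1\{\varepsilon^\circ>\delta_h\}\big]\le16E\xi\cdot E\min\{\varepsilon^\circ,\delta_h\}.$$

Finally, $\sum_h\min\{\varepsilon^\circ,\delta_h\}\le\sum_h\sqrt{\varepsilon^\circ\delta_h}\lesssim\sqrt{\varepsilon^\circ}$. ∎

**Regret decomposition**

Put $y_j=(2^jw)^4$ for $j\ge1$, so that $\Phi(y_j)\le8j\Phi(w)$. Let $j^*\ge0$ be the number of indices $j$ with $y_j\le y^*$. Lemma 3 gives $E\xi\lesssim\Phi(y_{j^*+1})\lesssim(j^*+1)\Phi(w)$. Consequently,

$$2^{-j^*/2}\,E\xi\lesssim\Phi(w).\tag{7}$$

Lemma 11 gives $E\varepsilon^\circ\lesssim2^{-j^*}$, which is trivial when $j^*=0$. By Lemma 12, Jensen's inequality and (7), the learning period costs $O(\mathcal R+\Phi(w))$.

It remains to bound the burn-in period. A $2$-rich set meets two clusters, so (3) and Lemma 3 give $ES_i\lesssim\Phi(2)$.

Let $T_0$ be the end of the second successive exchange. All polling stops by the end of the first exchange, so all burn-in periods end by $T_0$. Disjoint blocks of $\lceil2E\xi\rceil$ rounds are exchanges independently, each with probability at least $1/2$. Hence

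$$\sum_{t\ge0}\sqrt{P(T_0>t)}\lesssim E\xi.\tag{8}$$

For $t\ge L_0$, split according to the first $j\le j^*$, if any, for which $B_i[L_0+1,t]$ is not $y_j$-rich. Apply Lemma 11 at the preceding level, or at level $j^*$ if there is no such $j$. At level $0$, use $\tilde\varepsilon_t\le1$. With Lemma 10 and (3), this gives

$$E\Delta_{\hat k_t}\lesssim2^{-j^*}+\psi_t,\qquad \psi_t=\sum_{j=1}^{j^*}2^{-j}P\big(I_{t-L_0}\text{ is not }y_j\text{-rich}\big).$$

By Lemma 3,

$$\sum_{t\ge L_0}\psi_t\lesssim\sum_{j\ge1}2^{-j}\Phi(y_j)\lesssim\Phi(w).\tag{9}$$

The arm $\hat k_t$ is pulled in round $t+1$ as a provisional arm only if $t<T_0$. Since gaps are at most $1$,

$$E\big[\Delta_{\hat k_t}\mathbf 1\{t<T_0\}\big]\le\min\{E\Delta_{\hat k_t},\,P(T_0>t)\}\lesssim\psi_t+2^{-j^*/2}\sqrt{P(T_0>t)}.$$

By (7), (8) and (9), the expected burn-in regret is at most

$$ES_i+L_0+\sum_{t\ge L_0}E\big[\Delta_{\hat k_t}\mathbf 1\{t<T_0\}\big]\lesssim\Phi(w).$$

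This proves both bounds for agent $i$. Averaging over $i$ proves the theorem. ∎

### B.2 Proof of Theorem 6

We use the chain rule for relative entropy [17, Lemma 15.1] and two standard inequalities, valid for every event $A$ [17, Chapter 14]:

$$|P(A)-Q(A)|\le\sqrt{\mathrm{KL}(P\|Q)/2},\qquad P(A)+Q(A^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}.$$

It suffices to prove each of the two terms separately, since their maximum is at least half their sum.

**The statistical term**

This is the usual change of measure, with identical means in all clusters. In the base instance, arm 1 has mean $\Delta$ and the other arms have mean $0$. Alternative $k\ne1$ raises the mean of arm $k$ to $2\Delta$. Let $\bar R$ be the largest expected regret among these $K$ instances.

In the base instance, some arm $k\ne1$ receives at most $M\bar R/((K-1)\Delta)$ pulls in expectation, counting all agents. The relative entropy from the base instance to alternative $k$ is thus at most $z=2\Delta M\bar R/(K-1)$.

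Apply the second inequality to the event that arm 1 receives at most $MT/2$ pulls. This gives $2\bar R\ge(T\Delta/4)e^{-z}$. Therefore

$$e^{2z}-1\ge ze^z\ge\frac{MT\Delta^2}{4(K-1)},$$

which yields the first term.

**The information available to an agent**

Given the graphs and the algorithm's random seed, the arm $a_i^t$ is a function of the rewards observed at the agent–round pairs

$$\mathcal P=\{(j,t'):1\le t'<t,\ j\in B_i[t',t-1]\}.$$

The arm pulled at each pair of $\mathcal P$ is likewise a function of the rewards at earlier pairs of $\mathcal P$. The chain rule therefore applies to the rewards in $\mathcal P$ alone.

Let $W$ be the number of clusters other than $c_i$ represented in $\mathcal P$. In the forward process, each new cluster is first reached by a cross-cluster edge from an informed agent. By (3),

$$E|\mathcal P|\le V(t),\qquad EW\le dV(t).$$

For $t=1$, both $|\mathcal P|$ and $W$ are zero.

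**Too few rewards**

Choose $k^*$ uniformly. In every cluster, give it mean $1/2$ and give all other arms mean $0$. Let $P_k$ be the joint law of the graphs, the seed and the rewards in $\mathcal P$ when $k^*=k$. Let $P_0$ be this law when all means are $0$.

The chain rule gives $\sum_k\mathrm{KL}(P_0\|P_k)=E|\mathcal P|/8$. The first inequality and concavity of the square root give

$$P(a_i^t=k^*)\le\frac1K+\sqrt{\frac{E|\mathcal P|}{16K}}.$$

If $t=1$ or $dV(t)\le Kd$, this is at most $3/4$. The expected regret of agent $i$ in round $t$ is then at least $1/8$.

**Too few clusters**

Choose $k^*$ uniformly and give it mean $1$ in every cluster. Independently, give each other arm mean $1$ on a uniformly random set of $\lceil C/2\rceil$ clusters, and mean $0$ elsewhere. Every suboptimal gap equals $\lfloor C/2\rfloor/C\ge1/3$.

Suppose $t=1$ or $dV(t)\le\min\{C,\ell\}/8$. With probability at least $1/2$, we have $W\le\min\{C,\ell\}/4$. Condition on such graphs, and let $Q$ consist of $c_i$ and the $W$ other represented clusters.

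A given suboptimal arm has mean $1$ throughout $Q$ with probability

$$\prod_{j=0}^{W}\frac{\lceil C/2\rceil-j}{C-j}\ge\frac12\,3^{-W}\ge\frac1{2K}.$$

Some suboptimal arm therefore does so with probability at least $1-e^{-1/4}>1/5$.

Reveal all the means on $Q$ to the agent. The rewards in $\mathcal P$ then carry no further information about $k^*$, whose posterior is uniform over the arms with mean $1$ throughout $Q$. When there are at least two such arms, the agent errs with probability at least $1/2$. Its expected regret in round $t$ is thus at least

$$\frac12\cdot\frac15\cdot\frac12\cdot\frac13=\frac1{60}.$$

**Counting the rounds**

Let $\kappa=\max\{Kd,\ \min\{C,\ell\}/8\}$, and use the prior corresponding to the larger entry. By Lemma 4, $dV(t)\le\kappa$ for every $t\le t^*$, where

$$t^*=\max\Big\{\frac{\log(1+\kappa)}{2\alpha},\ \frac{\log(1+\kappa D/d)}{\lambda}\Big\}.$$

Every agent therefore has expected regret at least $1/60$ in each of the first $\max\{1,\lfloor t^*\rfloor\}$ rounds.

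Since $\min\{C,\ell\}\ge1$, we have $\kappa\ge1/8$ and $w_-\le25\kappa$. The inequality $\log(1+\theta x)\ge\theta\log(1+x)$ for $0\le\theta\le1$ then gives $1+t^*\gtrsim\Phi(w_-)$.

The regret averaged over the prior is thus at least a universal constant times $\min\{T,\Phi(w_-)\}$. Both priors are supported on $\mathcal I_\Delta$, so some instance in $\mathcal I_\Delta$ has at least this regret. ∎
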